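# Finite-Fidelity Scaling Laws of Neural Quantum States and a Sharp $\ln^3 n$ Law at Criticality

Claude

*Autonomous unpublished manuscript*

**Abstract.** The virtual-bond scaling law of Lu, Bharadwaj, Rathore and Luo bounds the memory of an exact autoregressive neural quantum state from below by a mutual information. We strengthen it to a law that holds at every nonzero fidelity, includes phases, and accumulates errors over all cuts and length scales. We also prove a converse, which characterizes the recurrent memory of every state family at inverse-polynomial infidelity. We then solve a critical example. At any fixed fidelity in $(0,1)$, the optimal memory for the ground state of the $n$-site XX ring is $(1+o(1))\ln^3 n/(24\pi^2)$ nats. Its mutual information and entanglement entropy are only $O(\ln n)$, and no bound at a single prescribed cut can reach the true value.

*Introduction.* Autoregressive neural quantum states (ARNN-NQS) generate a many-body wavefunction one site at a time [1,2]. Their memory plays the role that the bond dimension plays for matrix-product states. Following related work on language models [3], Lu *et al.* [4] proved that an exact representation must carry at least the amplitude mutual information $\mathcal I(n)$ across the middle cut.

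Several works go further. Wang *et al.* [5] allow a log-loss error at one cut. Qian and Wang [6] show that an exact representation needs the entropy of the distinct conditional states, phases included. For stabilizer states they extend this to finite fidelity and give matching networks for two families. Feng and Meng [7] add up one-step quantization errors in relative entropy. Their bound is tight in order for two-state hidden Markov sources, but for binary symbols and constant total error it is at most $O(\ln n)$. Upper bounds are known when conditional correlations are short-ranged [8]. These results do not determine the finite-fidelity memory of a general state, or of a critical chain.

In this work we compare prefixes through many replicas of their futures. This gives a finite-fidelity law that contains the finite-precision law of Ref. [4] and the exact bound of Ref. [6] (Theorem 1). We prove a converse with no locality assumption (Theorem 2). For the critical XX ring we show that the new law is attained, including its leading constant (Theorem 3).

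*Autoregressive neural quantum states.* Fix a product basis and an ordering of $n$ qubits. An ARNN-NQS is
$$\psi_\theta(\boldsymbol s)=\prod_i\psi_\theta(s_i|\boldsymbol s_{<i}),\qquad \sum_{s_i}|\psi_\theta(s_i|\boldsymbol s_{<i})|^2=1 .$$
For a target $\psi$, write $P=|\psi|^2$, $Q=|\psi_\theta|^2$ and $F=|\langle\psi|\psi_\theta\rangle|^2$. A prefix $a$ with $P(a)>0$ has conditional state $\phi_a=\langle a|\psi\rangle/\sqrt{P(a)}$. The model's conditional state $\phi^\theta_a$ is the product of its remaining factors.

**Definition 1 (Virtual Bond and Memory).** A virtual bond (VB) at cut $i$ is a function $z_i$ of $a=\boldsymbol s_{\le i}$ that determines $\phi_a^\theta$ up to a phase. If it takes $K_i$ values, the memory is $M_i=\ln K_i$.

A bond of $\gamma_i$ scalars with $b$ bits each has $M_i\le b\gamma_i\ln2$. The bond of Ref. [4] need only determine probabilities. It is therefore a VB for $|\psi_\theta|$, and our lower bounds apply to it with target $|\psi|$. Taking moduli does not decrease $F$.

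A recurrent model (RNN) has $z_i=f_i(z_{i-1},s_i)$ and factors $g_i(z_{i-1},s_i)$, with arbitrary site-dependent maps. Let $M(\varepsilon)$ be the least $\max_iM_i$ among RNNs with $F\ge1-\varepsilon$.

*Quantum state replica complexity.* Let $P_a^r$ be the law of the next $r$ symbols given $a$, truncated at the end of the chain. Write $\mathrm{BC}(p,q)=\sum\sqrt{pq}$. A *schedule* consists of an integer $k_0\ge0$ and horizons $r_1,\dots,r_k$. For independent prefixes $a,a'\sim P$ of length $i$, and $\alpha>0$, define
$$O_i(a,a')=|\langle\phi_a|\phi_{a'}\rangle|^{k_0}\prod_{j=1}^k\mathrm{BC}(P_a^{r_j},P_{a'}^{r_j}),$$
$$\jmath_i(a)=-\ln\mathbb E_{a'}O_i(a,a'),\qquad \mathcal J_i^\alpha=-\alpha^{-1}\ln\mathbb E_a e^{-\alpha\jmath_i(a)} .$$
For identical classical replicas, functionals of this kind are due to Haussler and Opper [9]. For $k=0$ they are related to frame potentials of the projected ensemble [10].

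**Theorem 1 (Finite-Fidelity VB Scaling Law).** For every ARNN-NQS with fidelity $F>0$, every nonempty set $\mathcal C$ of cuts, every schedule and every $\alpha>0$,
$$\frac1{|\mathcal C|}\sum_{i\in\mathcal C}M_i\ \ge\ \frac1{|\mathcal C|}\sum_{i\in\mathcal C}\mathcal J_i^\alpha-(1+\alpha^{-1}+\kappa)\lambda, \tag{1}$$
where
$$\kappa=k_0+\sum_j\min\Big(1,\frac{r_j}{|\mathcal C|}\Big),\qquad \lambda=-2\ln\Big(1-\sqrt{1-\sqrt F}\Big)\le\ln\frac4F .$$

At $F=1$ we have $\lambda=0$. Taking one cut, $k_0\to\infty$ and $\alpha\to0$ gives the entropy of the conditional states, which is the bound of Ref. [6]. For the target $|\psi|$ this is the entropy of a sufficient statistic of the prefix. It is at least $\mathcal I(n)$, which recovers Ref. [4].

At $F<1$, a replica of horizon $r$ costs only $r/|\mathcal C|$, so short horizons can be replicated many times. Appendix A gives the proof and a version for continuous Lipschitz bonds.

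For the converse, use $k_0=N$ and no other replicas. Let $\mathcal S(N)$ be the least $t\ge0$ such that $P(\jmath_i>t)\le1/N$ at every cut.

**Theorem 2 (Two-Sided VB Scaling Law).** For every $n$-qubit state and every integer $N\ge2$,
$$M\Big(\frac1{4N^2}\Big)\ge\mathcal S(N)-\ln(4N),\qquad M\Big(\frac{8n(\mathcal S(N)+3)}N\Big)\le\mathcal S(N)+\ln(4\ln N).$$

Since $\jmath_i(a)\le-\ln P(a)$, we have $\mathcal S(N)\le n\ln2+\ln N$. Now let $f(n)\ge\ln n$. By the theorem, a family has memory $O(f)$ at every inverse-polynomial infidelity if and only if $\mathcal S(N)=O(f)$ for every polynomial $N$. The proof, in Appendix B, merges unrelated quantizers at different cuts into one recurrent network. That step is an analogue of the truncation bound for matrix-product states [11].

*Critical ground state.* Consider the ring $H=-\sum_{j=1}^n(X_jX_{j+1}+Y_jY_{j+1})$ with $n$ even, in the $Z$ basis, with sites in their natural order. Its ground state is $\psi=\sqrt P$, where [12]
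$$P(\boldsymbol s)\propto\prod_{x<y}|\omega^x-\omega^y|^{2s_xs_y},\qquad s_x\in\{0,1\},\quad\sum_xs_x=\frac n2,\quad \omega=e^{2\pi\mathrm i/n}. \tag{2}$$
Its entanglement entropy, and hence $\mathcal I(n)$, is $O(\ln n)$ [13]. Set
$$A_n=\frac{\ln^3n}{24\pi^2}.$$

**Theorem 3 (Sharp VB Scaling Law for the XX Ring).**

1. Every ARNN-NQS with $F\ge n^{-o(1)}$ has memory at least $(1-o(1))A_n$ on average over the cuts $n/4\le i\le3n/4$.
2. Some RNN with $F=1-o(1)$ has memory at most $(1+o(1))A_n$ at every cut.
3. For each single cut $i$, some ARNN-NQS with $F=1-o(1)$ has $M_i=O(\ln n\,(\ln\ln n)^2)$.

In particular, $M(\varepsilon)=(1+o(1))A_n$ for every fixed $\varepsilon\in(0,1)$.

Part 3 shows that the average over cuts in Eq. (1) is essential.

The constant has a simple heuristic origin. A prefix mode at distance $e^u$ and logarithmic frequency $\nu$ couples to the suffix with strength $e^{-\pi|\nu|}$. It is refreshed $ne^{-u}$ times, so it must be stored to precision $(e^u/n)^{1/2}$. The total cost is
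$$\int_0^{\ln n}\!du\int\frac{d\nu}{2\pi}\Big[\frac{\ln n-u}2-\pi|\nu|\Big]_+=A_n .$$
The proof is in Appendices C–E. The lower bound reduces Eq. (1) to a Cauchy determinant. The upper bound uses a hierarchy of registers inspired by the fast multipole method [14].

*Conclusion.* Replica complexity gives a VB law that tolerates errors, sees phases and has a converse. For the XX ring it raises the known logarithmic bounds to the exact asymptotic memory.

Our upper bounds count memory only. They do not bound parameter count or training cost. For general states, the two sides of Theorem 2 refer to polynomially related accuracies. We do not know whether the constant $1/(24\pi^2)$ persists in interacting critical chains.

# Supplementary Material

## Appendix A: Proof of the Finite-Fidelity VB Scaling Law

We start from a weighted form of Selberg's inequality.

**Lemma 1.** Let $v_a,u_a$ be unit vectors, where $u_a$ takes at most $K$ values up to phase. Put $\mu(a)=\mathbb E_{a'}|\langle v_a|v_{a'}\rangle|$. Then $\mathbb E_a\big[|\langle v_a|u_a\rangle|^2/\mu(a)\big]\le K$.

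*Proof.* Fix a unit vector $u$. Put $c_a=\langle v_a|u\rangle/\mu(a)$ and $S=\mathbb E\,\mu(a)|c_a|^2$. Then $S=\langle\mathbb E\,c_av_a|u\rangle$. From $2|c_ac_{a'}|\le|c_a|^2+|c_{a'}|^2$ we get $\|\mathbb E\,c_av_a\|^2\le S$. Thus $S\le1$. Sum over the $K$ values of $u$. ∎

### 1. Finite precision

Let $\tau=e^{-\lambda/2}$. Stop each string in the support of $P$ at its first prefix with $|\langle\phi_a|\phi^\theta_a\rangle|<\tau$. Let $\mathcal G$ be the set of strings that are never stopped, and put $Z=\sum_{\mathcal G}\sqrt{PQ}$.

The stopped prefixes and the strings of $\mathcal G$ are disjoint events. By Cauchy–Schwarz, $\sum_{a\text{ stopped}}\sqrt{P(a)Q(a)}\le1-Z$. Hence $\sqrt F\le Z+\tau(1-Z)$. Since $1-\sqrt F=(1-\tau)^2$, this gives $Z\ge\tau$. (If $F=1$, nothing is stopped and $Z=1$.)

The distribution $\tilde P=1_{\mathcal G}\sqrt{PQ}/Z$ therefore satisfies
$$D(\tilde P\|P)+D(\tilde P\|Q)=-2\ln Z\le\lambda .$$
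The chain rule writes the left side as $\sum_te_t$, with one term $e_t\ge0$ per site. Jensen's inequality gives $-2\ln\mathrm{BC}(p,q)\le D(\rho\|p)+D(\rho\|q)$ for every $\rho$. Taking $\rho=\tilde P_a^r$,
$$\mathbb E_{\tilde P}\big[-2\ln\mathrm{BC}(P_a^r,Q_a^r)\big]\le\sum_{i<t\le i+r}e_t. \tag{A1}$$

Let $v_a=\phi_a^{\otimes k_0}\otimes\bigotimes_j\sqrt{P_a^{r_j}}$, and define $u_a$ likewise from the model. Put $\Xi_i(a)=-2\ln|\langle v_a|u_a\rangle|$. On $\mathcal G$, each of the first $k_0$ factors contributes at most $\lambda$ to $\Xi_i$. When (A1) is summed over $i\in\mathcal C$, each $e_t$ occurs at most $\min(r,|\mathcal C|)$ times. So $\mathbb E_{\tilde P}\Xi_i$ is at most $\kappa\lambda$ on average over $\mathcal C$.

Now use Lemma 1, and apply the Gibbs inequality $\ln\mathbb E_Pe^f\ge\mathbb E_{\tilde P}f-D(\tilde P\|P)$ twice:
$$M_i\ge\ln\mathbb E_Pe^{\jmath_i-\Xi_i}\ge\mathbb E_{\tilde P}\jmath_i-\mathbb E_{\tilde P}\Xi_i-\lambda,\qquad \mathbb E_{\tilde P}\jmath_i\ge\mathcal J_i^\alpha-\lambda/\alpha .$$
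Averaging over $\mathcal C$ proves Eq. (1). ∎

### 2. Lipschitz bonds

Take $k_0=0$ and $k\ge1$. As in Ref. [4], suppose $z_i$ lies in a ball of radius $\mathcal R$ in $\mathbb R^{\gamma_i}$, on which the suffix law is $L_{\rm Lip}$-Lipschitz in $\ell^1$. Then Eq. (1) holds with $M_i$ replaced by
$$\gamma_i\ln(1+32\mathcal RL_{\rm Lip}k^2/F)+\ln4 .$$

To see this, move $z_i$ to the nearest point of a net of radius $\tau^2/(4k^2L_{\rm Lip})$. Since $\tau^2\ge F/4$, the net can be chosen with at most $(1+32\mathcal RL_{\rm Lip}k^2/F)^{\gamma_i}$ points. Each vector $\sqrt{Q_a^r}$ moves by at most $\tau/(2k)$. On $\mathcal G$ every factor $\mathrm{BC}(P_a^r,Q_a^r)$ is at least $\tau$. So their product loses at most a factor 2, and $\Xi_i$ grows by at most $\ln4$.

## Appendix B: Proof of the Two-Sided VB Scaling Law

**Lemma 2 (Merging quantizers).** Suppose that at each cut $1\le i<n$ there are $K$ unit vectors $u_c$ with $\mathbb E_a[1-\max_c|\langle u_c|\phi_a\rangle|]\le d_i$. Then some RNN with all $K_i\le K$ has $1-F\le8\sum_id_i$.

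*Proof.* Assign each prefix to a best vector $u_{c(a)}$. This partitions the prefixes into cells. Choose phases $\zeta_a$ minimizing $\|\phi_a-\zeta_au_{c(a)}\|$. Use a single cell at cut $0$, with $\zeta=1$, and a single cell at cut $n$, with $\zeta_a=\psi(a)/|\psi(a)|$. Define
$$\chi_c=\sum_{a\in c}\sqrt{P(a|c)}\,\zeta_a|a\rangle,\qquad \Pi_i=\sum_{c\text{ at cut }i}|\chi_c\rangle\langle\chi_c|\otimes1 .$$
The range of the projector $\Pi_i$ contains $\sum_a\sqrt{P(a)}\zeta_a|a\rangle\otimes u_{c(a)}$. Hence $\|(1-\Pi_i)\psi\|^2\le2d_i$.

Independently for every cut and cell, draw a representative $\rho\sim P(\cdot|c)$. In state $c$ and on symbol $s$, the network outputs $\sqrt{P(s|\rho)}\,\bar\zeta_\rho\zeta_{\rho s}$ and moves to the cell of $\rho s$. Transitions of zero amplitude are arbitrary. The mean transfer matrix from $c$ to $c'$ is
$$\sum_{a\in c,\ as\in c'}P(a|c)\sqrt{P(s|a)}\,\bar\zeta_a\zeta_{as}=\sqrt{P(c')/P(c)}\;\langle\chi_c\otimes s|\chi_{c'}\rangle .$$
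Different cuts are independent and the square roots telescope. Therefore $\mathbb E\psi_\theta=\Pi_1\cdots\Pi_{n-1}\psi$.

We finish as in the quantum union bound [15]. Put $v_n=\psi$, $v_i=\Pi_iv_{i+1}$ and $x=\mathrm{Re}\langle\psi|v_1\rangle$. Then
$$1-x=\mathrm{Re}\sum_i\langle(1-\Pi_i)\psi|(1-\Pi_i)v_{i+1}\rangle\le\Big(2\sum_id_i\Big)^{1/2}\big(1-\|v_1\|^2\big)^{1/2}.$$
Since $1-\|v_1\|^2\le1-x^2\le2(1-x)$, we get $1-x\le4\sum_i d_i$. Some choice of representatives has $\sqrt F\ge x$, and then $1-F\le2(1-x)$. ∎

*Upper bound.* Let $t=\mathcal S(N)$. At each cut, use the conditional states of $K=\lceil2e^t\ln N\rceil\le4e^t\ln N$ independent prefixes as the vectors $u_c$.

If $\jmath_i(a)\le t$, then $O_i(a,a')\ge e^{-t}/2$ with probability at least $e^{-t}/2$ over $a'$. The sample contains such an $a'$ except with probability $1/N$, and then $1-|\langle\phi_a|\phi_{a'}\rangle|\le(t+\ln2)/N$. So some sample achieves $d_i\le(t+3)/N$. Apply Lemma 2.

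*Lower bound.* Let $1-F\le1/(4N^2)$. Cauchy–Schwarz gives $F\le\mathbb E_a|\langle\phi_a|\phi_a^\theta\rangle|^2$. By Markov's inequality, $|\langle\phi_a|\phi_a^\theta\rangle|^{2N}\ge(1-\frac1{2N})^N\ge\frac12$ except with probability $1/(2N)$. Lemma 1 then yields
$$P(\jmath_i>t)\le\frac1{2N}+2K_ie^{-t}.$$
Take $t=\ln(4N\max_iK_i)$. ∎

## Appendix C: Heights and Conditional Fluctuations of the XX Ring

From now on $n$ is large and $L=\ln^4n$. We fix $\eta\in(0,1/5)$ and let $\eta\to0$ at the end. Positive constants $c,C$ depend only on $\eta$.

### 1. Height representation

Equation (2) is the occupation law of the Slater state $\Psi$ with orbitals $\omega^{kx}$, $0\le k<n/2$. Let $\mathsf K$ be the projector onto these orbitals.

We use two standard facts about a Slater state with projector $\Pi$ [16]. The particle number in any set is distributed as a sum of independent Bernoulli variables. Also,
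$$\mathrm{Var}\sum_xv_xs_x=\tfrac12\sum_{x,y}|\Pi_{xy}|^2(v_x-v_y)^2. \tag{C1}$$

Define heights $h_x=\sum_{y\le x}(2s_y-1)$, so that $h_0=h_n=0$. Let $G(d)=\ln|\sin(\pi d/n)|$, with $G=0$ on $n\mathbb Z$. Summing by parts twice in Eq. (2) gives
$$P\propto\exp\Big(\tfrac12\sum_{x,y}J(x-y)h_xh_y\Big),\qquad J(d)=G(d)-\frac{G(d+1)+G(d-1)}2. \tag{C2}$$
For $2\le d\le n-2$,
$$J(d)=\frac12\iint_{[-1/2,1/2]^2}\frac{(\pi/n)^2\,d\xi\,d\xi'}{\sin^2(\pi(d+\xi-\xi')/n)}. \tag{C3}$$
In particular, $0<J(d)\le C/d^2$ for $2\le d\le3n/4$.

The entries of $\mathsf K$ are bounded by $C$ over the ring distance. So $h_x$ has mean zero and, by (C1), variance $O(\ln n)$. By Bernstein's inequality, the event $\Omega=\{\max_x|h_x|\le L\}$ fails with probability at most $e^{-cL}$. It therefore suffices to prove Theorem 3 for the target $\sqrt{\bar P}$, where $\bar P=P(\cdot|\Omega)$.

### 2. Fluctuations inside a window

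**Lemma 3.** Let $W$ be an interval of $\ell\ge2$ sites, and let $o$ be the configuration outside it. With $P$-probability at least $1-C/\ell$ over $o$, every real $v$ with $|v_x-v_y|\ge|x-y|$ satisfies $\mathrm{Var}_P(\sum_{x\in W}v_xs_x\,|\,o)\ge c\ell^2$.

*Proof.* The Vandermonde determinant factorizes. So measuring $o$ leaves a Slater state on $W$ with orbital space $\{\chi(\omega^x)p(\omega^x):\deg p<N_W\}$. Here $N_W$ is the particle number in $W$, and $\chi(z)=\prod(z-\omega^y)$ over the occupied sites outside $W$. Let $\Pi$ be the projector onto this space, and let $\mathsf Z=\mathrm{diag}(\omega^x)$.

Both $(1-\Pi)\mathsf Z^{\pm1}\Pi$ have rank at most one, so $[\mathsf Z,\Pi]$ has rank at most two. By (C1), the variance is at least
$$\frac{n^2}{8\pi^2}\|[\mathsf Z,\Pi]\|_F^2\ge\frac{n^2}{16\pi^2}\|[\mathsf Z,\Pi]\|_1^2\ge\frac1{\pi^2}\Big(\sum_x|\Pi_{x,x+1}|\Big)^2 .$$
The last step uses $|1-\omega|\ge4/n$ and the fact that the trace norm dominates the sum of moduli along a diagonal.

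Let $\mathsf T=\sum_{x,x+1\in W}c_x^\dagger c_{x+1}$, with one-body matrix $\mathsf t$. In the state $\Psi$,
$$|\langle\mathsf T\rangle|=\frac{\ell-1}{n\sin(\pi/n)}\ge\frac{\ell-1}\pi,\qquad\|(\mathsf T-\langle\mathsf T\rangle)\Psi\|^2=\|(1-\mathsf K)\mathsf t\mathsf K\|_F^2\le\ell .$$
Since $\mathsf T$ commutes with the measurement, $\mathbb E_o|\langle\mathsf T\rangle_o-\langle\mathsf T\rangle|^2\le\ell$. Finally, $\sum_x|\Pi_{x,x+1}|\ge|\langle\mathsf T\rangle_o|$. Chebyshev's inequality completes the proof. ∎

## Appendix D: Lower Bound for the XX Ring

Let $\mathcal C=\{i:n/4\le i\le3n/4\}$ and $k_0=0$. For each power of two $R<2n$, take $\lceil n/R\rceil$ replicas of horizon $R$. Then $\kappa=O(\ln n)$. All overlaps are computed from $\bar P$.

Fix $i\in\mathcal C$. A particle at position $i+y$ gains log-weight $V_a(y)=2\sum_{x=0}^{i-1}s_{i-x}G(x+y)$ from the prefix. The corresponding force is
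$$V_a'(y)=\frac{2\pi}n\sum_{x=0}^{i-1}s_{i-x}\cot\frac{\pi(x+y)}n .$$
We show that the replicas determine this force accurately, and then that the force is spread over many values.

### 1. The replicas determine the force

**Lemma 4.** Outside a set of prefixes $a$ of $\bar P$-probability at most $n^{-\eta/2}$, the inequality $O_i(a,a')\ge e^{-L}$ implies
$$|V_a'(y)-V_{a'}'(y)|\le L^5/\sqrt{ny}\qquad\text{for }n^\eta\le y\le n^{1-\eta}.$$

*Proof.* **Good prefixes.** For each scale $r=2^jn^\eta\le n^{1-\eta}$ with $j\ge0$, divide the sites in $i+[r,2r]$ into consecutive windows of $\ell=\lfloor r/L\rfloor$ sites. Discard the remainder.

Call an outside configuration $o$ good if it satisfies the conclusion of Lemma 3 and $P(\Omega^c|o)\le n^{-3}$. Call $a$ good if $\bar P(o\text{ good}\,|\,a)\ge1/2$ for every window. There are $O(L\ln n)$ windows. By Markov's inequality, bad prefixes have probability at most $CL^2n^{-\eta}\ln n\le n^{-\eta/2}$.

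Let $a$ be good and let $O_i(a,a')\ge e^{-L}$. The full-horizon overlap is nonzero, so $a$ and $a'$ have the same $h_i$ and admit the same suffixes. From $\mathrm{TV}\le\sqrt{1-\mathrm{BC}^2}$ we get, for each horizon $R$,
$$\mathrm{TV}(\bar P_a^R,\bar P_{a'}^R)\le\sqrt{2LR/n}. \tag{D1}$$

**Choice of window.** Fix $r$. Put $V=V_a-V_{a'}$ and $m=\max_{[r,2r]}|V'|$. We may assume $m\ge n^{-2}$.

The function $V'$ is analytic and $O(\ln n)$ on the disc $|y-3r/2|\le r$. On $[r,2r]$ it is therefore within $n^{-3}$ of a Taylor polynomial of degree $O(\ln n)$. By Markov's polynomial inequality, that polynomial has derivative at most $Cm\ln^2n/r$ on $[r,2r]$. So on some window $W$ near the maximizer, $V'$ has constant sign and $m/2\le|V'|\le m$.

**A test function.** Given the outside, only the $\ell-1$ interior heights of $W$ are free. Up to a function of the outside, $\sum_{i+y\in W}V(y)s_{i+y}$ equals
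$$X=\tfrac12\sum_{h_{i+y}\text{ free}}\big(V(y)-V(y+1)\big)h_{i+y},\qquad|X|\le m\ell L/2\ \text{ on }\Omega .$$
For good $o$, Lemma 3 gives $\mathrm{Var}_P(X|o)\ge cm^2\ell^2$. Given $o$, the range of $X$ under $P$ has length at most $m\ell^2$. Conditioning on $\Omega$ thus changes the variance by $O(m^2\ell^4n^{-3})$, and the same lower bound holds for $\bar P$.

Let $\Gamma$ be the expectation of $X$ under $\bar P(\cdot|a')$, given the suffix outside $W$. Then $\Phi=X-\Gamma$ has mean zero given $a'$.

For a fixed outside suffix, the law on $W$ given $a'$ is the law given $a$ tilted by $e^{-X}$. Let $\mathrm{Var}_t$ denote the variance under the tilt $e^{-tX}$. The conditional mean of $\Phi$ given $a$ and the outside is $\int_0^1\mathrm{Var}_t(X)\,dt$. The tilted density is at least $e^{-tm\ell L}$, so $\mathrm{Var}_t\ge e^{-tm\ell L}\mathrm{Var}_0$. Since $a$ is good,
$$\mathbb E[\Phi|a]-\mathbb E[\Phi|a']\ge c\,m\ell\min(m\ell,1/L). \tag{D2}$$

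**Localization.** For each power of two $R\ge4r$, define $\Gamma_R$ like $\Gamma$, but delete from (C2) the couplings to heights beyond $i+R$. Then $\Gamma_R$ depends only on the first $R$ suffix symbols, and $\Gamma_R=\Gamma$ for $R\ge n$.

Passing from $R$ to $2R$ changes the log-weights on $W$ by at most $CL^2r/R$. The derivative of a Gibbs expectation is a covariance, so $|\Gamma_{2R}-\Gamma_R|\le Cm\ell L^3r/R$.

Let $R_0$ be the least such $R$, and write $\Phi=(X-\Gamma_{R_0})+\sum_R(\Gamma_R-\Gamma_{2R})$. Applying (D1) to each term bounds the left side of (D2) by
$$Cm\ell L^3\sum_{R\ge R_0}\frac rR\sqrt{\frac{LR}n}\le Cm\ell L^{7/2}\sqrt{r/n}.$$
Since $r\le n^{1-\eta}$, the minimum in (D2) must be $m\ell$. Therefore $m\le CL^{9/2}/\sqrt{nr}$. ∎

### 2. The force is anticoncentrated

We use tapered exponential nodes, familiar from rational approximation [17]. Put $y_j=\lceil ne^{-2\pi\sqrt j}\rceil$ for the integers $j$ with
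$$2\eta\ln n\le2\pi\sqrt j\le(1-\eta)\ln n .$$
There are $q=O(\ln^2n)$ nodes, all in $[n^\eta,n^{1-\eta}]$. Let $Y_j=L^{-5}\sqrt{ny_j}\,V_a'(y_j)$.

**Lemma 5.** For every $Y^0\in\mathbb R^q$, $\ P(\|Y-Y^0\|_\infty\le1)\le e^{-(1-4\eta)A_n}$.

*Proof.* **Fourier bound.** For $g\in[-1,1]^q$, write $g\cdot Y=\sum_x\vartheta(x)s_{i-x}$, where
$$\vartheta(x)=\frac{2\pi}{nL^5}\sum_jg_j\sqrt{ny_j}\cot\frac{\pi(x+y_j)}n .$$
Let $U$ be the diagonal unitary equal to $e^{\mathrm i\vartheta(x)}$ at site $i-x$ and to $1$ on the suffix. By Cauchy–Binet, $\mathbb Ee^{\mathrm ig\cdot Y}$ is the determinant of $\mathsf KU\mathsf K$ on the range of $\mathsf K$. With $B=(1-\mathsf K)U\mathsf K$, its squared modulus is $\det(1-B^\dagger B)\le e^{-E}$, where
$$E=\|B\|_F^2=\sum_{-n/2<k\le n/2}|k|\,|\hat U_k|^2,\qquad\hat U_k=\frac1n\sum_xU_x\omega^{-kx}.$$

We apply Esseen's smoothing argument. The function $\int_{-1}^1(1-|g|)e^{\mathrm igt}dg$ is nonnegative, and it is at least $1/2$ for $|t|\le1$. Hence
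$$P(\|Y-Y^0\|_\infty\le1)\le2^q\,\mathrm{vol}\{g\in[-1,1]^q:E\le L\}+4^qe^{-L/2}. \tag{D3}$$

**Small $E$ forces small increments.** Suppose $E\le L$. Let $I$ be the set of integers in $[n^\eta,x_*]$, where $x_*=\lfloor n/8\rfloor$. Let $\Delta$ denote the forward difference.

Parseval's identity gives $\|\Delta U\|_2^2\le2\pi^2E$. For $p\ge1$, the difference $\Delta^p\vartheta$ is an integer combination of shifts of $\Delta\vartheta$. Therefore
$$\sum_{x\in I}\mathrm{dist}(\Delta^p\vartheta(x),2\pi\mathbb Z)^2\le C_pL. \tag{D4}$$
Direct differentiation gives $|\Delta^p\vartheta(x)|\le C_p\sqrt n\,x^{-p-1/2}$ on $I$ for each $p\ge0$. Thus $|\Delta^p\vartheta(x_*)|\le C_pn^{-p}$. For $p=\lceil2/\eta\rceil$, it also gives $|\Delta^p\vartheta|\le1/n$ on all of $I$.

Now descend in $p$. Suppose $|\Delta^{p+1}\vartheta|\le n^{-\sigma}$ on $I$, with $p\ge1$ and $0<\sigma\le1$. If $|\Delta^p\vartheta|$ exceeded $n^{-\sigma/4}$ somewhere, it would lie in $[n^{-\sigma/4}/2,n^{-\sigma/4}]$ at $n^{3\sigma/4}/3$ or more points on the way from $x_*$. That contradicts (D4). After finitely many steps we obtain $|\Delta\vartheta|\le1$ on $I$.

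**Small $E$ forces small values.** For complex $z,z'$,
$$|z-z'|^2\le2\big|z|z|-z'|z'|\big|\le2(|z|+|z'|)|z-z'| .$$
Let $w$ be the part of $U$ with frequencies $2^b\le|k|<2^{b+1}$, and let $E_b$ be its contribution to $E$. Telescoping $w|w|$ over any non-overlapping intervals $[x,x']$ gives
$$\sum|w_{x'}-w_x|^2\le4\|w\|_2\|\Delta w\|_2\le16\pi E_b .$$
Cauchy–Schwarz over the $O(\ln n)$ bands yields $\sum|U_{x'}-U_x|^2\le CE\ln n$.

An interval over which $\vartheta$ changes by an amount in $[1,2]$ contributes at least $4\sin^2(1/2)$ to this sum. Since $|\Delta\vartheta|\le1$ and $\vartheta(x_*)=O(1)$, it follows that $|\vartheta|\le CL\ln n$ on $I$.

**A Cauchy determinant.** Put $t_j=\tan(\pi y_j/n)$. Then
$$\cot\frac{\pi(y_k+y_j)}n=\frac{1+t_j^2}{t_j+t_k}-t_j .$$
The terms $-t_j$ contribute $O(1)$ to $\vartheta(y_k)$. So $E\le L$ implies $\|\mathsf Mg\|_\infty\le L^2$, where
$$\mathsf M_{kj}=\frac{2\pi\sqrt{ny_j}}{nL^5}\,\frac{1+t_j^2}{t_j+t_k}.$$
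The volume in (D3) is therefore at most $(2L^2)^q/\det\mathsf M$. Cauchy's determinant formula gives
$$\ln\det\mathsf M=\sum_j\pi\sqrt j+2\sum_{k<j}\ln\tanh\Big(\frac12\ln\frac{t_k}{t_j}\Big)-O(q\ln L).$$
For $k<j$,
$$\ln(t_k/t_j)=2\pi(\sqrt j-\sqrt k)+O(n^{-\eta})\ge(1-o(1))\,\pi(j-k)/\sqrt j .$$
By monotonicity, for every $\delta>0$,
$$\sum_{d\ge1}\ln\tanh\frac{d\delta}2\ge\frac1\delta\int_0^\infty\ln\tanh\frac t2\,dt=-\frac{\pi^2}{4\delta}.$$
Consequently,
$$\ln\det\mathsf M\ge(1-o(1))\frac\pi2\sum_j\sqrt j=\big((1-\eta)^3-8\eta^3-o(1)\big)A_n .$$
Since $(1-\eta)^3-8\eta^3>1-4\eta$, Eq. (D3) proves the lemma. ∎

### 3. Proof of Theorem 3, part 1

For good $a$, Lemmas 4 and 5 and the bound $\bar P\le2P$ give
$$\mathbb E_{a'}O_i(a,a')\le e^{-L}+2e^{-(1-4\eta)A_n}.$$
Thus $\jmath_i(a)\ge t:=(1-5\eta)A_n$.

Choose $\alpha$ so that $e^{-\alpha t}=n^{-\eta/2}$. Then $\alpha^{-1}=O(\ln^2n)$ and $\mathcal J_i^\alpha\ge t-\alpha^{-1}\ln2$. If $F\ge n^{-o(1)}$, then $\lambda=o(\ln n)$, so the penalty in Eq. (1) is $o(\ln^3n)$. Let $\eta\to0$. ∎

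## Appendix E: Upper Bounds for the XX Ring

### 1. Singular values of the coupling

Let $\varrho(u)=1/(4\cosh^2(u/2))$. The next estimate is a variant of the Zolotarev bounds for Cauchy matrices [18].

**Lemma 6.** Convolution with $\varrho$, as a map $L^2[0,\ell]\to L^2(\mathbb R)$, has singular values
$$\sigma_k\le C\sqrt\ell\,e^{-\mu k},\qquad\mu=\frac{(1-\eta)\pi^2}{\ell+C},\qquad k=0,1,\dots$$

*Proof.* Fix $\beta<\pi$. For a unit vector $g\in L^2(\mathbb R)$, the function $\varrho*g$ is analytic and bounded by $C_\beta$ on $|\mathrm{Im}\,u|\le\beta$. This settles $k=0$.

For $k\ge1$, divide $[-\ell_0,\ell+\ell_0]$ into $k$ intervals of length $\delta$, with midpoints $u_j$. Requiring $\varrho*g$ to vanish at all $u_j$ imposes $k$ linear conditions on $g$. Under these conditions, the maximum principle for the strip gives
$$|\varrho*g(u)|\le C_\beta\prod_j\Big|\tanh\frac{\pi(u-u_j)}{4\beta}\Big| .$$

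A point $u\in[0,\ell]$ has at least $\lfloor\ell_0/\delta\rfloor$ nodes on each side, and the $j$th lies within $j\delta$. For $\delta<\ell_0$, the logarithm of the product is thus at most
$$\frac2\delta\int_\delta^{\ell_0}\ln\tanh\frac{\pi t}{4\beta}\,dt .$$
The integral over $(0,\infty)$ equals $-\pi\beta/2$. Choose $\beta$ near $\pi$, $\ell_0$ large and $\delta_0$ small. The bound is then at most $-(1-\eta)\pi^2/\delta$ for all $\delta\le\delta_0$. For $\delta>\delta_0$, bound the product by 1 and enlarge $C$. Now apply the min–max principle to the adjoint. ∎

For $w$ supported in $[1,i-1]$, measure its effect on the future by
$$\|w\|_{(i)}=\sum_{i<y<n}\Big|\sum_xJ(y-x)w_x\Big| .$$
Put $u(x)=\ln|\sin(\pi x/n)/\sin(\pi(i-x)/n)|$. For $0<x<i<y<n$, direct calculation gives
$$\frac{(\pi/n)^2}{\sin^2(\pi(y-x)/n)}=|u'(x)u'(y)|\,\varrho(u(x)-u(y)),\qquad0<u'(x)\le\frac1x+\frac1{i-x}. \tag{E1}$$
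Let $\tilde w$ be the step function equal to $w_x$ on $u([x-\frac12,x+\frac12])$. The map $u$ is monotone on $[i+\frac12,n-\frac12]$, with image of length $O(\ln n)$. Hence (C3), (E1) and Cauchy–Schwarz give
$$\|w\|_{(i)}\le C\sqrt{\ln n}\,\|\varrho*\tilde w\|_2. \tag{E2}$$

### 2. Rounding one register

Let $\Lambda=\lceil e^{\sqrt{\ln n}}\rceil$, which exceeds every fixed power of $\ln n$. For $w\in\mathbb R^I$, write $\mathrm{rms}(w)=\|w\|_2/\sqrt{|I|}$.

**Lemma 7.** Let $R\ge1$, and let $I\subset[R,i-R]$ be an integer interval with $R\le|I|\le\Lambda R$. Let $\ell$ be the length of the $u$-image of its unit cells, and put $T=\frac12\ln(i/R)$. On vectors with $\mathrm{rms}(w)\le2L$ there is a random map $w\mapsto w+e+e'$ such that:

- $\mathbb Ee=0$, $\ \|e\|_{(i)}\le\Lambda^{-2}\sqrt{R/i}$ and $\|e'\|_{(i)}\le n^{-3}$;
- the rms grows by at most $\Lambda^{-3}$;
- the output lies in a fixed set of log-cardinality at most
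$$\frac{(\ell+C)T^2}{2(1-\eta)\pi^2}+C\ln n\,\ln^2\Lambda .$$

*Proof.* Use the norm $\|w\|_*=\|w\|_2/\sqrt R$, for which $\mathrm{rms}(w)\le\|w\|_*\le\Lambda$. By (E1), $\ell=O(\ln\Lambda)$ and $\|\tilde w\|_2\le2\|w\|_*$.

Expand $w$ in the right singular vectors of $w\mapsto\varrho*\tilde w$, orthonormal for $\|\cdot\|_*$. By Lemma 6 and (E2), a vector $v$ with only coordinates of index at least $k$ satisfies $\|v\|_{(i)}\le\Lambda e^{-\mu k}\|v\|_*$.

Delete the coordinates $k\ge d:=\lceil4\ln n/\mu\rceil=O(\ln n\ln\Lambda)$. This defines $e'$. It does not increase the rms, and $\|e'\|_{(i)}\le\Lambda^2n^{-4}$.

Round each remaining coordinate $k$ at random, without bias, to an adjacent multiple of $\Lambda^{-4}\min(1,e^{\mu k-T})$. This defines $e$. It satisfies $\|e\|_{(i)}\le d\Lambda^{-3}\sqrt{R/i}$ and $\|e\|_*\le\sqrt d\,\Lambda^{-4}$.

Coordinate $k$ now takes at most $5\Lambda^5e^{(T-\mu k)_+}$ values. The count follows from $\sum_k(T-\mu k)_+\le T^2/(2\mu)+T$. ∎

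### 3. Proof of Theorem 3, part 2

**Registers.** Put $R_j=\Lambda^j$. Register $(j,q)$ holds a real vector on an interval inside $[qR_j,(q+1)R_j)$. At time $i$ the network stores $h_i$ exactly in register $(0,i)$. If $i\le n-2$, it then takes two steps for every $j$ such that $i=tR_j$ with an integer $t\ge3$:

1. It removes register $(j,t-2)$ and appends its content to register $(j+1,\lfloor(t-2)/\Lambda\rfloor)$.
2. It applies Lemma 7, with $R=R_j$, to every nonempty register $(j+1,q)$ with $i<(q+2)R_{j+1}$.

A register $(j+1,q)$ receives its last piece at time $(q+1)R_{j+1}+R_j$. For $q\ge1$ it is therefore full when it is removed at time $(q+2)R_{j+1}$. Register $(j+1,0)$ is never removed. The supports of the registers always partition $[1,i]$, and those being rounded meet the geometric conditions of Lemma 7.

Each register is rounded at most $2\Lambda$ times, and concatenation does not increase the largest rms. On $\Omega$, the rms at level $j$ is thus at most $L+2j\Lambda^{-2}\le2L$.

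**Memory.** Level $j+1$ has at most two nonempty registers with $q\ge1$. Both were last rounded at a common time $i'$, and their supports lie in
$$\big[\max(i'/3,\ i'-2R_{j+1}),\ i'-R_j\big].$$
By (E1), their lengths $\ell$ sum to at most $\ln\Lambda+C$.

Register $(j+1,0)$ has $T\le\frac12\ln(2\Lambda)$, so it costs $O(\ln n\ln^2\Lambda)$. Level 0 holds at most two integers in $[-L,L]$. There are $O(\ln n/\ln\Lambda)$ levels. Therefore
$$M_i\le\sum_{j:R_j\le n}\frac{(\ln\Lambda+C)\ln^2(n/R_j)}{8(1-\eta)\pi^2}+O(\ln^2n\ln\Lambda)=\frac{1+o(1)}{1-\eta}A_n .$$

**Output.** Let $w^i$ be the concatenation of all registers after time $i$. Let $\hat w^i=(w^{i-1},h_i)$ be its value before rounding. For a vector $w$ with $w_i=h_i$, consider the continuations with steps $\pm1$, $|h_y|\le L$ and $h_n=0$. Let $\nu_i^w$ be the law on these continuations with weights
$$\exp\Big(\sum_{x\le i<y}J(y-x)w_xh_y+\tfrac12\sum_{y,y'>i}J(y-y')h_yh_{y'}\Big).$$
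The network outputs the square root of the next-step marginal of $\nu_i^{w^i}$. Transitions of zero amplitude are arbitrary.

**Fidelity.** We have $\nu_0=\bar P$. Conditioning $\nu_{i-1}^{w^{i-1}}$ on $h_i$ gives $\hat\nu_i:=\nu_i^{\hat w^i}$. For $h\in\Omega$, telescoping then yields
$$\ln\frac{\bar P(h)}{Q(h)}=\sum_i\big(\ln\mathbb E_{\hat\nu_i}e^{\xi_i}-\xi_i(h)\big),\qquad\xi_i(h')=\sum_{x\le i<y}J(y-x)(w^i-\hat w^i)_x\,h'_y .$$

Draw the rounding randomness in advance, with one independent uniform number per time, register and coordinate. Fix $h$. The deletions $e'$ contribute $O(Ln^{-2}\ln n)$ to the sum.

The rest of $\xi_i$, called $\xi_i^0$, has mean zero given the earlier randomness. That earlier randomness determines $\hat\nu_i$. Moreover,
$$|\xi_i^0|\le b_i:=2L\Lambda^{-2}\sum_{j:R_j|i}\sqrt{R_j/i}.$$
Hoeffding's lemma gives $\ln\mathbb E_{\hat\nu_i}e^{\xi_i^0}\le\mathbb E_{\hat\nu_i}\xi_i^0+b_i^2/2$. The linear terms vanish on average, so
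$$\mathbb E\ln\frac{\bar P(h)}{Q(h)}\le\frac12\sum_ib_i^2+o(1)\le CL^2\Lambda^{-4}\ln^3n+o(1)=o(1).$$

Average over $h\sim\bar P$ and fix a favorable value of the randomness. This gives a deterministic RNN with $D(\bar P\|Q)=o(1)$. Its fidelity with $\sqrt{\bar P}$ is at least $e^{-D(\bar P\|Q)}=1-o(1)$. Let $\eta\to0$. ∎

### 4. Proof of Theorem 3, part 3

Fix $i$ and take $w=(h_1,\dots,h_{i-1})$. Then $\tilde w$ lives on an interval of length $O(\ln n)$, and $\|\tilde w\|_2\le CL\sqrt{\ln n}$ on $\Omega$. By Lemma 6, $\sigma_d\le L^{-5}$ for some $d=O(\ln n\ln\ln n)$.

Let $z_i$ record $h_i$ and the first $d$ singular coordinates of $\tilde w$ to precision $L^{-4}$. This takes $O(d\ln L)=O(\ln n\,(\ln\ln n)^2)$ nats. Since $\sigma_0\le\|\varrho\|_1=1$, two prefixes with the same record satisfy $\|\varrho*(\tilde w-\tilde w')\|_2\le L^{-3}$. By (E2), their suffix log-weights differ uniformly by $o(1)$.

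Generate the prefix exactly from $\bar P$, and generate the suffix from one fixed prefix with the same record. The resulting ARNN-NQS has fidelity $1-o(1)$. ∎
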